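# Learning with Non-Gaussian Likelihoods: A Sharp Smoothness Threshold for the Laplace Approximation in Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace approximation is a standard tool for Gaussian process models of binary and count data. These models have one latent variable per observation, so the classical error theory does not apply. We determine when the approximation is accurate. For any bounded covariance function and any dataset, we bound its Kullback–Leibler divergence from the posterior, and its error in the log marginal likelihood, by a weighted sum of its own squared variances. No smallness condition is needed. We then consider Matérn priors of smoothness $\nu$ in dimension $d$. Under random sampling and a nondegeneracy condition, the total variation error vanishes if and only if $\nu>d/2$. For a sufficiently regular true function, the divergence has exact order $n^{(d-2\nu)/(d+2\nu)}$ for every $\nu>0$, and no Gaussian approximation achieves a smaller order. For $\nu<d/2$, the posterior becomes singular to every Gaussian, although most of its one-point marginals are still approximated correctly.

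## 1 Introduction

Gaussian process priors are widely combined with Bernoulli and Poisson likelihoods in classification and spatial statistics (Rasmussen and Williams 2006). Neither the posterior nor the marginal likelihood then has a closed form. The Laplace approximation substitutes the Gaussian with the same mode and curvature (Williams and Barber 1998). It is also the basis of the integrated nested Laplace approximation (Rue, Martino, and Chopin 2009). Expectation propagation and Gaussian variational inference select other Gaussians.

The accuracy of this substitution is a long-standing question, because the integral being approximated has dimension equal to the sample size $n$. Rue, Martino, and Chopin (2009, Section 4) pointed out that the usual error rates are unavailable in this situation. As a diagnostic, they proposed checking that the effective number of parameters $p_{\mathrm{eff}}$ is small relative to $n$. Later theory gives guarantees when a power of an effective dimension is much smaller than $n$. Many common models lie outside that regime, including the exponential covariance in any dimension and the planar Matérn field with $\nu=1$ (Lindgren, Rue, and Lindström 2011).

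We give bounds that hold in every regime. The upper bound compares the full posterior with $n$ one-dimensional problems, in each of which a single observation is replicated. The lower bound isolates one independent latent coefficient in each cell of a grid, and it applies to all Gaussians simultaneously. Table 1 lists the consequences for Matérn priors. The condition $p_{\mathrm{eff}}\ll n$ holds in all three rows. It correctly predicts the accuracy of typical marginals, but not that of the joint posterior or the marginal likelihood.

| Smoothness | Total variation error of the Laplace approximation and of the best Gaussian | Average error of the marginals | Log marginal likelihood error on any binary dataset |
|---|---|---|---|
| $\nu>d/2$ | tends to $0$ | tends to $0$ | $O(1)$ |
| $\nu=d/2$ | bounded away from $0$ | tends to $0$ | $O(\log n)$ |
| $\nu<d/2$ | tends to $1$ | tends to $0$ | $O(n^{(d-2\nu)/(d+2\nu)})$, and this is attained |

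*Table 1: Main results. The two middle columns use Assumption 6.3.*

## 2 Related Work

Shun and McCullagh (1995) studied Laplace integrals of growing dimension by formal expansions. Kuss and Rasmussen (2005) compared Gaussian approximations for classification empirically. Finite-sample analyses include Dehaene (2019), Helin and Kretschmann (2022), and Kasprzak, Giordano, and Broderick (2022). Nava and Sigrist (2026) treat nonsmooth likelihoods.

The closest results are those of Spokoiny (2023), who works with an effective dimension, and Katsevich (2023, 2024), who identified squared dimension over $n$ as the critical scale and proved its tightness in finite-dimensional examples. Katsevich and Spokoiny (2025) unify these approaches. Katsevich and Rigollet (2024) analyze Gaussian variational inference. The scale $p_{\mathrm{eff}}^2/n$ and the positive result for smooth priors agree with this line of work. Those analyses are perturbative, however: they control derivative tensors near the mode and are informative when the error is small. Our bounds remain valid and sharp when the error diverges, and our lower bound covers every Gaussian.

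Our main tool is the geometric Brascamp–Lieb inequality (Brascamp and Lieb 1976; Ball 1989), in the entropy form of Carlen and Cordero-Erausquin (2009). Bouchard and Lakshminarayanan (2015) bounded related integrals by Hölder's inequality. We also use generalized self-concordance (Bach 2010) and a low-rank splitting familiar from information gain bounds (Vakili, Khezeli, and Picheny 2021).

## 3 Preliminaries

### 3.1 Notations

Appendix A collects the main symbols. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{TV}\in[0,1]$ for the total variation distance. The Hellinger affinity is $\mathrm{Aff}(p,p')=\int\sqrt{pp'}$, so $1-\mathrm{Aff}$ is the squared Hellinger distance. We use the standard inequalities
$$1-\mathrm{Aff}\le \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad -2\log \mathrm{Aff}\le \mathrm{KL}.\tag{1}$$
Positive constants $c,C$ may change between occurrences and never depend on $n$.

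### 3.2 Laplace Approximation

Let $k$ be a covariance function on a set containing the input domain $\mathcal X$, with $0<k(x,x)\le\kappa^2$. Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. Given inputs $x_1,\dots,x_n\in\mathcal X$, put $\phi_i=k(x_i,\cdot)$ and let $K$ be the Gram matrix.

The prior of $\mathbf f=(f_i)=(f(x_i))$ is $\mathcal N(0,K)$. Observation $i$ has likelihood $\exp(-\ell_i(f_i))$, where $\ell_i$ is twice continuously differentiable and $\ell_i''>0$. Let $\pi$ be the posterior of $\mathbf f$ and $\mathcal L$ the log marginal likelihood.

The mode $\hat f$ minimizes $\frac12\|g\|^2+\sum_i\ell_i(g(x_i))$ over $g\in\mathcal H$. Put
$$\hat f_i=\hat f(x_i),\qquad w_i=\ell_i''(\hat f_i),\qquad P=I+\sum_i w_i\,\phi_i\otimes\phi_i .$$
The Laplace approximation $q$ is the Gaussian with mean $(\hat f_i)$ and covariance $(\langle\phi_i,P^{-1}\phi_j\rangle)$. The corresponding approximation of $\mathcal L$ is
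$$\hat{\mathcal L}=-\tfrac12\|\hat f\|^2-\sum_i\ell_i(\hat f_i)-\tfrac12\log\det P .$$
Both $\pi$ and $q$ extend to new inputs through the prior conditional law. This extension leaves the divergences between them unchanged.

Write $\pi_i$ and $q_i$ for the marginal laws of $f_i$. Define
$$v_i=\langle\phi_i,P^{-1}\phi_i\rangle,\qquad h_i=w_iv_i,\qquad \mathcal E=\sum_i w_iv_i^2 .$$
Here $v_i$ is the variance of $q_i$, $h_i$ is the leverage of observation $i$, and $p_{\mathrm{eff}}=\sum_ih_i$. We also write $v_{\max}=\max_iv_i$ and $w(S)=\sum_{i\in S}w_i$.

## 4 Replicated Likelihood

We attach a one-dimensional problem to each observation. Define the Taylor remainders
$$B_i(t)=\ell_i(t)-\ell_i(\hat f_i)-\ell_i'(\hat f_i)(t-\hat f_i),\qquad R_i(t)=B_i(t)-\tfrac12w_i(t-\hat f_i)^2 .$$

**Definition 4.1.** The replicated likelihood $\mu_i$ is the probability density proportional to $\exp(-B_i/h_i)$. Its Laplace ratio is
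$$z_i=(2\pi v_i)^{-1/2}\int\exp(-B_i(t)/h_i)\,dt.$$

The integral is finite because $B_i$ is convex with a strict minimum. The density $\mu_i$ is the likelihood of $1/h_i$ copies of observation $i$, tilted to have its maximum at $\hat f_i$. Its own Laplace approximation is exactly $q_i$.

**Theorem 4.2.** For every dataset,
$$\mathrm{KL}(q\|\pi)+\sum_ih_i\,\mathrm{KL}(\pi_i\|\mu_i)\le\sum_ih_i\,\mathrm{KL}(q_i\|\mu_i),\tag{2}$$
$$-\sum_i\mathbb E_{q_i}R_i\le\mathcal L-\hat{\mathcal L}\le\sum_ih_i\log z_i .\tag{3}$$

*Proof.* See Appendix B.1. ∎

Once $q$ is known, these bounds require only one-dimensional integrals. They take a simpler form under the following condition.

**Assumption 4.3.** Each $\ell_i$ is four times continuously differentiable, with $|\ell_i'''|\le\ell_i''$ and $|\ell_i''''|\le\ell_i''$.

The assumption holds for the logistic likelihood. It also holds for the Poisson, negative binomial and gamma likelihoods with the logarithmic link.

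**Lemma 4.4.** Under Assumption 4.3, $\mathrm{KL}(q_i\|\mu_i)\le C_\kappa v_i$ and $|\mathbb E_{q_i}R_i|\le C_\kappa w_iv_i^2$, where $C_\kappa$ depends only on $\kappa$.

*Proof.* See Appendix B.2. ∎

**Theorem 4.5.** Under Assumption 4.3, for every dataset,
$$\mathrm{KL}(q\|\pi)+|\mathcal L-\hat{\mathcal L}|+\sum_ih_i\,\mathrm{TV}(\pi_i,q_i)^2\le C_\kappa\,\mathcal E .\tag{4}$$
For the Poisson likelihood,
$$-\sum_iw_i\bigl(e^{v_i/2}-1-v_i/2\bigr)\le\mathcal L-\hat{\mathcal L}\le\mathcal E/12.$$

*Proof.* See Appendix B.3. ∎

Suppose that the weights are of order one and the leverages are comparable. Then $\mathcal E$ has order $p_{\mathrm{eff}}^2/n$, while (4) bounds the average squared error of the marginals by a multiple of $p_{\mathrm{eff}}/n$.

We next bound $\mathcal E$ without any condition on the inputs or outputs. Define the squared Kolmogorov widths
$$a_m=\inf_{V\subset\mathcal H,\ \dim V\le m}\ \sup_{x\in\mathcal X}\mathrm{dist}(k(x,\cdot),V)^2,\qquad m\ge0 .$$

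**Theorem 4.6.** For every index set $S$ and every integer $m_0\ge0$,
$$\sum_{i\in S}w_iv_i^2\le4\sum_{m<m_0}a_m+4a_{m_0}^2\,w(S).\tag{5}$$
Moreover,
$$\mathcal E\le2\sum_{m\ge0}\min\{2a_m,v_{\max}\}.\tag{6}$$

*Proof.* See Appendix B.4. ∎

Suppose that Assumption 4.3 holds and $\sum_ma_m<\infty$. Then the approximate marginal likelihood is within a constant factor of the exact one, uniformly over datasets of all sizes. This includes separable labels and clustered inputs.

## 5 Cell Decomposition

We now develop a lower bound for all Gaussian approximations. For a density $p$ on $\mathbb R$, let $\alpha(p)$ be the supremum of $\mathrm{Aff}(p,G)$ over univariate Gaussians $G$.

**Lemma 5.1.** Let $p\propto e^{-V}$, where $V\in C^3(\mathbb R)$ satisfies $V''\ge1$ and has minimizer $m$. Suppose that $V''\le\Lambda$ and $|V'''|\ge\tau$ on $[m,m+4]$, with $0<\tau\le1$. Then $\alpha(p)\le1-c_\Lambda\tau^2$, where $c_\Lambda>0$ depends only on $\Lambda$.

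*Proof.* See Appendix C.1. ∎

Let $b_1,\dots,b_M\in\mathbb R^n$ have disjoint supports, and suppose that $K'=K-\sum_jb_jb_j^\top$ is positive definite. The prior can be written as
$$\mathbf f=\mathbf f'+\sum_j\xi_jb_j,$$
where $\mathbf f'\sim\mathcal N(0,K')$ and $\xi\sim\mathcal N(0,I_M)$ are independent. Given the data and $\mathbf f'$, the coefficients $\xi_j$ are independent. Their densities are $p_j\propto e^{-V_j}$, where
$$V_j(t)=\tfrac12t^2+\sum_{i:\,b_{ji}\ne0}\ell_i(f_i'+tb_{ji}).\tag{7}$$

**Theorem 5.2.** Every Gaussian $G$ on $\mathbb R^n$ satisfies
$$\mathrm{Aff}(\pi,G)^2\le\mathbb E\prod_{j=1}^M\alpha(p_j)^2,$$
where the expectation is under the posterior of $(\mathbf f',\xi)$.

*Proof.* See Appendix C.2. ∎

Small departures from normality in separate cells therefore accumulate, whatever correlations $G$ uses.

## 6 Matérn Models

Let $\mathcal X=[0,1]^d$. Fix a Matérn covariance on $\mathbb R^d$ with smoothness $\nu>0$. Its space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$ with $s=\nu+d/2$, up to equivalence of norms. Put
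$$\rho_n=n^{(d-2\nu)/(d+2\nu)} .$$

**Arbitrary Data.** The widths are summable when $\nu>d/2$.

**Lemma 6.1.** $a_m\le C(1+m)^{-2\nu/d}$.

*Proof.* See Appendix D.1. ∎

**Theorem 6.2.** For every dataset and every index set $S$,
$$\sum_{i\in S}w_iv_i^2\le C\begin{cases}1,&\nu>d/2,\\ \log(2+w(S)),&\nu=d/2,\\ (1+w(S))^{(d-2\nu)/(d+2\nu)},&\nu<d/2.\end{cases}$$

*Proof.* Apply Lemma 6.1 and (5) with $m_0=\lceil w(S)^{d/(d+2\nu)}\rceil$. ∎

The logistic likelihood has $w_i\le1/4$. Together with (4), this gives the upper bounds in the last column of Table 1.

**Random Data.** The rest of this section uses the following model.

**Assumption 6.3.** The pairs $(x_i,y_i)$ are independent and identically distributed. The input density is bounded above and away from zero on $\mathcal X$. For a continuous function $f_0$, one of the following holds:

- $y_i$ is Poisson with mean $e^{f_0(x_i)}$;
- $y_i$ is Bernoulli with log-odds $f_0(x_i)$, and $f_0$ is not identically zero.

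The likelihood belongs to the same family. Thus $\ell_i(t)=A(t)-y_it$ up to a constant, with $A(t)=e^t$ or $A(t)=\log(1+e^t)$.

We call $f_0$ *regular* if it extends to an element of $H^\beta(\mathbb R^d)$ for some $\beta>d/2$. Define
$$D_i(t)=A(t)-A(f_0(x_i))-A'(f_0(x_i))(t-f_0(x_i)),\qquad D(\mathbf f)=\sum_iD_i(f_i).$$
For a function $g$, we write $D(g)$ for the value at $(g(x_i))$.

**Lemma 6.4.** The following statements hold.

1. For each $\eta>0$, with probability tending to one, $\pi(D>\eta n)\le e^{-\eta n/4}$.
2. $D(\hat f)=o_P(n)$, $\sum_iw_i=O_P(n)$, and $v_{\max}=o_P(1)$.
3. If $\nu\ge d/2$ and $f_0$ is regular, then $v_{\max}=O_P(n^{-2\nu/(2\nu+d)})$.

*Proof.* See Appendix D.2. ∎

**Theorem 6.5.** There is $c>0$ such that, with probability tending to one,
$$\sup_{G\ \mathrm{Gaussian}}\mathrm{Aff}(\pi,G)\le e^{-c\rho_n}.$$
On this event, $\mathrm{KL}(G\|\pi)$ and $\mathrm{KL}(\pi\|G)$ are at least $2c\rho_n$ for every Gaussian $G$.

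*Proof.* See Appendix D.3. ∎

The supremum is taken after the data are observed. It therefore covers expectation propagation and every Gaussian variational method.

**Theorem 6.6.** Suppose that $\nu<d/2$ or that $f_0$ is regular. Then
$$\mathrm{KL}(q\|\pi)+|\mathcal L-\hat{\mathcal L}|=O_P(\rho_n).$$
If, in addition, the outputs are Bernoulli and $\sup|f_0|<\log(2+\sqrt3)$, then $\mathcal L-\hat{\mathcal L}\ge c\rho_n$ with probability tending to one.

*Proof.* See Appendix D.4. ∎

Under the first hypothesis of Theorem 6.6, $\mathrm{KL}(q\|\pi)$ has exact order $\rho_n$. By (1), the squared Hellinger distance has exact order $\min\{1,\rho_n\}$. Both orders are optimal among Gaussians.

**Threshold.** The final result needs only continuity of $f_0$.

**Theorem 6.7.** Under Assumption 6.3, the following statements hold, with convergence in probability.

1. If $\nu>d/2$, then $\mathrm{TV}(\pi,q)\to0$ and $\mathcal L-\hat{\mathcal L}\to0$.
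2. If $\nu=d/2$, then $\inf_{G\ \mathrm{Gaussian}}\mathrm{TV}(\pi,G)\ge c$ with probability tending to one.
3. If $\nu<d/2$, then $\inf_{G\ \mathrm{Gaussian}}\mathrm{TV}(\pi,G)\to1$.
4. For every $\nu>0$, $\frac1n\sum_i\mathrm{TV}(\pi_i,q_i)^2\to0$.

*Proof.* See Appendix D.5. ∎

## 7 Conclusion

The computable quantity $\mathcal E=\sum_iw_iv_i^2$ controls the error of the Laplace approximation for every bounded covariance function and every dataset. For Matérn priors, the approximation is asymptotically exact precisely when $\nu>d/2$. At or below this threshold, no other Gaussian recovers the joint posterior.

**Limitations.** The hyperparameters are fixed. The exact orders concern the Kullback–Leibler divergence and the Hellinger distance. For total variation we determine the threshold, but not the exact rate above it. The matching lower bound for the marginal likelihood is proved only for sufficiently noisy binary data. The guarantee for marginals is an average over the training inputs. Theorem 4.2 covers the probit likelihood, but Assumption 4.3 does not.

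**Future Works.** It would be useful to prove marginal accuracy at every test input when $\nu\le d/2$. Another question is how the error in the marginal likelihood affects estimated hyperparameters.

## References

Bach, F. 2010. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.

Ball, K. 1989. Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376.

Bouchard, G.; and Lakshminarayanan, B. 2015. Approximate inference with the variational Hölder bound. arXiv preprint.

Brascamp, H. J.; and Lieb, E. H. 1976. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics* 20.

Carlen, E. A.; and Cordero-Erausquin, D. 2009. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19.

Dehaene, G. 2019. A deterministic and computable Bernstein–von Mises theorem. arXiv preprint.

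Helin, T.; and Kretschmann, R. 2022. Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems. *Numerische Mathematik* 150.

Kasprzak, M.; Giordano, R.; and Broderick, T. 2022. How good is your Laplace approximation of the Bayesian posterior? arXiv preprint.

Katsevich, A. 2023. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv preprint.

Katsevich, A. 2024. The Laplace asymptotic expansion in high dimensions. arXiv preprint.

Katsevich, A.; and Rigollet, P. 2024. On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52.

Katsevich, A.; and Spokoiny, V. 2025. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv preprint.

Kuss, M.; and Rasmussen, C. E. 2005. Assessing approximate inference for binary Gaussian process classification. *Journal of Machine Learning Research* 6.

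Lindgren, F.; Rue, H.; and Lindström, J. 2011. An explicit link between Gaussian fields and Gaussian Markov random fields. *Journal of the Royal Statistical Society B* 73.

Nava, A.; and Sigrist, F. 2026. Laplace approximations for mixed-effects and Gaussian process quantile regression. arXiv:2605.21197.

Rasmussen, C. E.; and Williams, C. K. I. 2006. *Gaussian Processes for Machine Learning*. MIT Press.

Rue, H.; Martino, S.; and Chopin, N. 2009. Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. *Journal of the Royal Statistical Society B* 71.

Shun, Z.; and McCullagh, P. 1995. Laplace approximation of high dimensional integrals. *Journal of the Royal Statistical Society B* 57.

Spokoiny, V. 2023. Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. *SIAM/ASA Journal on Uncertainty Quantification* 11.

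Vakili, S.; Khezeli, K.; and Picheny, V. 2021. On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

van der Vaart, A. W.; and van Zanten, J. H. 2008. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* 3.

Williams, C. K. I.; and Barber, D. 1998. Bayesian classification with Gaussian processes. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 20.

## Appendix A: Notations

| Notation | Description |
|---|---|
| $\pi,\ q$ | posterior and Laplace approximation |
| $\mathcal L,\ \hat{\mathcal L}$ | exact and approximate log marginal likelihood |
| $w_i,\ v_i,\ h_i$ | curvature, Laplace variance and leverage at observation $i$ |
| $\mathcal E$ | $\sum_iw_iv_i^2$ |
| $B_i,\ R_i$ | first- and second-order Taylor remainders of $\ell_i$ at $\hat f_i$ |
| $\mu_i,\ z_i$ | replicated likelihood and its Laplace ratio |
| $a_m$ | squared Kolmogorov width |
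| $\alpha(p)$ | largest affinity between $p$ and a Gaussian |
| $\rho_n$ | $n^{(d-2\nu)/(d+2\nu)}$ |

## Appendix B: Replicated Likelihood

### B.1 Proof of Theorem 4.2

We use the following known result (Ball 1989; Carlen and Cordero-Erausquin 2009).

**Property B.1.** Let $u_i\in\mathbb R^r$ be unit vectors and let $c_i\ge0$ satisfy $\sum_ic_iu_iu_i^\top\preceq I$. For every random vector $Z$ in $\mathbb R^r$,
$$\sum_ic_i\,\mathrm{KL}\bigl(\mathrm{Law}(u_i^\top Z)\,\|\,\mathcal N(0,1)\bigr)\le\mathrm{KL}\bigl(\mathrm{Law}(Z)\,\|\,\mathcal N(0,I)\bigr).$$

It is usually stated with $\sum_ic_iu_iu_i^\top=I$. The version above follows by adding the eigenvectors of $I-\sum_ic_iu_iu_i^\top$ and discarding their nonnegative terms.

Identify the span of the $\phi_i$ with $\mathbb R^r$. Under the prior, $f_i=\langle\phi_i,\theta\rangle$ with $\theta\sim\mathcal N(0,I)$, and the map $\theta\mapsto\mathbf f$ is injective. The mode $\hat f$ lies in this span.

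The gradient of the negative log posterior vanishes at $\hat f$. Its increment from $\hat f$ is therefore
$$\tfrac12\|\theta-\hat f\|^2+\sum_iB_i(f_i)=\tfrac12\langle\theta-\hat f,P(\theta-\hat f)\rangle+R,\qquad R=\sum_iR_i(f_i).$$
With $\Delta=\mathcal L-\hat{\mathcal L}$, it follows that $e^\Delta=\mathbb E_qe^{-R}$ and $d\pi/dq=e^{-R-\Delta}$. Hence
$$\mathrm{KL}(q\|\pi)=\Delta+\mathbb E_qR,\qquad \mathrm{KL}(\pi\|q)=-\Delta-\mathbb E_\pi R.\tag{8}$$
Each $R_i$ is $\pi$-integrable, since $B_j\ge0$ for all $j$ and $B_ie^{-B_i}\le1$.

Put $Z=P^{1/2}(\theta-\hat f)$ and $u_i=P^{-1/2}\phi_i/\sqrt{v_i}$. Then $Z$ is standard normal under $q$, each $u_i$ is a unit vector, and $u_i^\top Z=(f_i-\hat f_i)/\sqrt{v_i}$. Also
$$\sum_ih_iu_iu_i^\top=P^{-1/2}(P-I)P^{-1/2}\preceq I .$$
Property B.1 gives $\sum_ih_i\,\mathrm{KL}(\pi_i\|q_i)\le\mathrm{KL}(\pi\|q)$.

Because $w_i/h_i=1/v_i$, we have $d\mu_i/dq_i=e^{-R_i/h_i}/z_i$. Using (8),
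$$\sum_ih_i\,\mathrm{KL}(\pi_i\|\mu_i)=\sum_ih_i\,\mathrm{KL}(\pi_i\|q_i)+\mathbb E_\pi R+\sum_ih_i\log z_i\le-\Delta+\sum_ih_i\log z_i .\tag{9}$$
The left side is nonnegative, which proves the upper bound in (3). The lower bound follows from $\mathrm{KL}(q\|\pi)\ge0$ in (8).

Finally, $h_i\,\mathrm{KL}(q_i\|\mu_i)=\mathbb E_{q_i}R_i+h_i\log z_i$. Adding the first identity in (8) to (9) proves (2). ∎

### B.2 Proof of Lemma 4.4

We omit the index $i$ and put $u=t-\hat f$. The bound $|(\log\ell'')'|\le1$ gives $we^{-|u|}\le\ell''(t)\le we^{|u|}$. Integrating twice gives
$$B(t)\ge w(e^{-|u|}-1+|u|)\ge\frac{wu^2}{2+|u|},\qquad -\frac{w|u|^3}6\le R(t)\le\frac{w|u|^3e^{|u|}}6 .\tag{10}$$

Let $Z\sim\mathcal N(0,1)$ and $Y=R(\hat f+\sqrt vZ)/h$. Then
$$\mathrm{KL}(q_i\|\mu_i)=\log\mathbb Ee^{-Y}+\mathbb EY\le\mathbb E[e^{-Y}-1+Y]\le\tfrac12\mathbb E\bigl[Y^2\max\{1,e^{-Y}\}\bigr].$$
Recall that $v\le\kappa^2$. By (10), on $\{Y\ge0\}$ we have $Y^2\le vZ^6e^{2\kappa|Z|}/36$. On $\{Y<0\}$ we have $Y^2\le vZ^6/36$ and
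$$e^{-Y-Z^2/2}=e^{-B/h}\le e^{-Z^2/(2+\kappa|Z|)}.$$
Therefore
$$\mathrm{KL}(q_i\|\mu_i)\le\frac{v}{72\sqrt{2\pi}}\int z^6\Bigl(e^{2\kappa|z|-z^2/2}+e^{-z^2/(2+\kappa|z|)}\Bigr)dz=C_\kappa v .$$

The cubic Taylor term of $R$ has mean zero under $q_i$. Since $|\ell''''(t)|\le we^{|u|}$,
$$|\mathbb E_{q_i}R|\le\tfrac1{24}wv^2\,\mathbb E\bigl[Z^4e^{\kappa|Z|}\bigr].\qquad∎$$

### B.3 Proof of Theorem 4.5

By Lemma 4.4, the right side of (2) is at most $C_\kappa\mathcal E$. This bounds $\mathrm{KL}(q\|\pi)$. The first identity in (8) and Lemma 4.4 then bound $|\Delta|$. The triangle inequality and (1) give
$$\mathrm{TV}(\pi_i,q_i)^2\le\mathrm{KL}(\pi_i\|\mu_i)+\mathrm{KL}(q_i\|\mu_i).$$
Multiplying by $h_i$, summing and using (2) completes the proof of (4).

In the Poisson case, $B_i(\hat f_i+u)=w_i(e^u-1-u)$. Hence $\mathbb E_{q_i}R_i=w_i(e^{v_i/2}-1-v_i/2)$. With $a=1/v_i$, Stirling's bound gives
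$$z_i=\sqrt{a/(2\pi)}\,e^aa^{-a}\Gamma(a)\le e^{1/(12a)}.$$
Substituting these expressions in (3) proves the second claim. ∎

### B.4 Proof of Theorem 4.6

For an index set $T$, let $F=\sum_{i\in T}w_i\phi_i\otimes\phi_i$. Since $P\succeq I+F$,
$$\sum_{i\in T}h_i=\mathrm{tr}(P^{-1}F)\le\mathrm{tr}\bigl((I+F)^{-1}F\bigr).$$
The last operator is bounded above by both $I$ and $F$. Given a subspace $V$ of dimension at most $m$, use the first bound on $V$ and the second on $V^\perp$. Taking the infimum over $V$ gives
$$\sum_{i\in T}h_i\le m+a_mw(T).$$

Put $H(t)=\sum_{i:\,v_i>t}h_i$ and take $T=\{i:v_i>t\}$. If $2a_m\le t$, then $a_mw(T)\le H(t)/2$, so $H(t)\le2m$. Since $a_m$ is nonincreasing,
$$H(t)\le2\,\#\{m\ge0:2a_m>t\}.$$
Integrating this bound in $\mathcal E=\int_0^{v_{\max}}H(t)\,dt$ proves (6).

For (5), let $t_0=2a_{m_0}$. The indices in $S$ with $v_i\le t_0$ contribute at most $t_0^2w(S)$. The others contribute at most
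$$\int_0^\infty H(\max\{t,t_0\})\,dt\le\int_0^\infty2\,\#\{m<m_0:2a_m>t\}\,dt=4\sum_{m<m_0}a_m .\qquad∎$$

## Appendix C: Cell Decomposition

### C.1 Proof of Lemma 5.1

Strong convexity gives $\int e^{-(V-V(m))}\le\sqrt{2\pi}$. Hence $p\ge p_*=e^{-8\Lambda}/\sqrt{2\pi}$ on $[m,m+4]$.

Let $g$ be a Gaussian density and $u=\log(g/p)$. Then $u'''=V'''$. For $t\in[m,m+1]$, the mean value theorem for finite differences gives
$$|u(t+3)-3u(t+2)+3u(t+1)-u(t)|\ge\tau .$$
At least one of these four values has modulus at least $\tau/8$. Thus $|u|\ge\tau/8$ on a subset of $[m,m+4]$ of measure at least one. Consequently,
$$1-\mathrm{Aff}(p,g)=\tfrac12\int p\,(e^{u/2}-1)^2\ge\tfrac12p_*(1-e^{-\tau/16})^2\ge c_\Lambda\tau^2 .\qquad∎$$

### C.2 Proof of Theorem 5.2

Let $\Gamma$ be a nondegenerate Gaussian on $\mathbb R^M$. The conditional law of its first coordinate is Gaussian, and so is the marginal $\Gamma_{-1}$ of its other coordinates. Integrating over the first coordinate gives
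$$\mathrm{Aff}\Bigl(\bigotimes_{j\ge1}p_j,\Gamma\Bigr)\le\alpha(p_1)\,\mathrm{Aff}\Bigl(\bigotimes_{j\ge2}p_j,\Gamma_{-1}\Bigr).$$
By induction, the left side is at most $\prod_j\alpha(p_j)$.

Since $K$ is positive definite, $\pi$ has a density. A degenerate $G$ thus has affinity zero, so assume that $G$ is nondegenerate. Extend both $\pi$ and $G$ by the prior conditional law of $\xi$ given $\mathbf f$. This preserves their affinity. The extension of $\pi$ is the joint posterior, because the likelihood depends only on $\mathbf f$. The extension of $G$ is a nondegenerate Gaussian.

Change variables to $(\mathbf f',\xi)$, and let $\pi'$ and $G'$ be the marginal densities of $\mathbf f'$. Applying the first paragraph conditionally on $\mathbf f'$ gives
$$\mathrm{Aff}(\pi,G)\le\int\sqrt{\pi'G'}\,\prod_j\alpha(p_j)\,d\mathbf f' .$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix D: Matérn Models

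### D.1 Proof of Lemma 6.1

Throughout this appendix, polynomials have degree at most $\lfloor\nu\rfloor$. We first record three standard facts with their proofs.

**Local approximation.** For each cube $Q$ of side $t\le1$, there is a bounded linear map $T_Q$ from $\mathcal H$ to polynomials such that
$$\sup_Q|g-T_Qg|\le Ct^\nu\|g\|.\tag{11}$$
To construct it, split $g$ at frequency $1/t$. By the Cauchy–Schwarz inequality in the Fourier domain, the high-frequency part is bounded by
$$C\|g\|\Bigl(\int_{|\omega|>1/t}|\omega|^{-2s}d\omega\Bigr)^{1/2}\le Ct^\nu\|g\|.$$
In the same way, the derivatives of order $\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Ct^{\nu-\lfloor\nu\rfloor-1}\|g\|$. Let $T_Qg$ be the Taylor polynomial of that part at the center of $Q$. Taylor's theorem gives (11).

**Norming subcubes.** There is a power of two $J\ge4$ with the following property. Divide any cube $Q$ into $J^d$ equal subcubes. Then every polynomial $T$ satisfies
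$$|T|\ge\tfrac12\sup_Q|T|\quad\text{throughout some subcube}.\tag{12}$$
Indeed, after rescaling $Q$ to the unit cube, equivalence of norms gives $\sup|\nabla T|\le C\sup|T|$. For large $J$, the subcube containing a maximizer of $|T|$ works.

**Bumps.** Fix a smooth function $0\le\psi\le1$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\psi_j$ be translates of $\psi(\cdot/t)$ with disjoint supports, where $t\le1$. Then
$$\Bigl\|\sum_j\gamma_j\psi_j\Bigr\|^2\le Ct^{-2\nu}\sum_j\gamma_j^2 .\tag{13}$$
For each integer $l\ge0$, disjointness bounds the squared $H^l$ norm by $Ct^{d-2l}\sum_j\gamma_j^2$. Interpolating between $l=0$ and an integer $l>s$ proves (13).

To prove the lemma, divide $\mathcal X$ into $j^d$ equal cubes. The functionals $g\mapsto T_Qg(x)$ span a space of dimension at most $Cj^d$. By (11), their representers approximate every $k(x,\cdot)$ within $Cj^{-\nu}$. Monotonicity of $a_m$ and the bound $a_0\le\kappa^2$ give the claim. ∎

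### D.2 Proof of Lemma 6.4

Choose a dyadic $\delta$ with $1\le n\delta^{2\nu+d}<2^{2\nu+d}$. We call the dyadic cubes of side $\delta$ *cells*, and put $N=n\delta^d$. Then
$$N\asymp\delta^{-2\nu},\qquad n\delta^{2\nu}\asymp\delta^{-d}=o(n),\qquad\rho_n\asymp n\delta^{4\nu}\asymp\delta^{2\nu-d}.$$
By Chernoff's inequality and a union bound, the following event has probability tending to one: the inputs are distinct, and each dyadic cube $Q$ of side at least $\delta/J$ contains between $cn|Q|$ and $Cn|Q|$ inputs. From now on we condition on inputs in this event.

**Bounds on $D_i$.** Put $u=t-f_0(x_i)$. As in (10), $D_i(t)\ge c\min\{u^2,|u|\}$. The integral form of the Taylor remainder also gives $D_i(t)\ge A''(t)\int_0^{|u|}ze^{-z}dz$. Hence, for each $a>0$,
$$1+A''(t)\le C_aD_i(t)\ \text{ if }|u|\ge a,\qquad A''(t)\le C(1+D_i(t))\ \text{ for all }t.\tag{14}$$

**Decomposition of the noise.** Let $e_i=y_i-A'(f_0(x_i))$. These variables are independent and centered, with uniformly bounded moments of every order. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are polynomial on each cell. Put
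$$e'=\Pi e,\qquad e''=e-e',\qquad\zeta=\sum_ie_i''\phi_i .$$
We claim that
$$|e'|^2+\|\zeta\|^2=O_P(\delta^{-d}),\qquad\max_i|e_i'|=o_P(1).\tag{15}$$

First, $\mathbb E|e'|^2\le C\,\mathrm{rank}\,\Pi\le C\delta^{-d}$.

Second, (12) gives $\Pi_{ii}\le C/N$. By the Marcinkiewicz–Zygmund inequality, $\mathbb E|e_i'|^l\le C_lN^{-l/2}$ for every $l\ge2$. Since $N$ grows as a power of $n$, a union bound with large $l$ controls the maximum.

Third, let $\tilde\phi_i$ represent $g\mapsto T_Qg(x_i)$, where $Q$ is the cell containing $x_i$. For every $g$, the vector $(\langle\tilde\phi_i,g\rangle)_i$ lies in the range of $\Pi$. Hence $\sum_ie_i''\tilde\phi_i=0$. Since $\mathrm{Cov}(e'')\preceq CI$, (11) gives
$$\mathbb E\|\zeta\|^2\le C\sum_i\|\phi_i-\tilde\phi_i\|^2\le Cn\delta^{2\nu}\le C\delta^{-d}.$$
This proves (15).

Up to a term independent of $\mathbf f$, the negative log likelihood is
$$U(\mathbf f)=D(\mathbf f)-\sum_ie_i'(f_i-f_0(x_i))-e''\cdot\mathbf f.$$
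When $\max_i|e_i'|$ is small enough, the lower bound on $D_i$ gives $|e_i'|\,|f_i-f_0(x_i)|\le\frac12D_i(f_i)+C(e_i')^2$. Thus, with probability tending to one,
$$\tfrac12D(\mathbf f)-C|e'|^2\le U(\mathbf f)+e''\cdot\mathbf f\le\tfrac32D(\mathbf f)+C|e'|^2\quad\text{for all }\mathbf f.\tag{16}$$

**Part 1.** Under the prior, $e''\cdot\mathbf f\sim\mathcal N(0,\|\zeta\|^2)$. By (16), the prior integral of $e^{-U}$ over $\{D>\eta n\}$ is at most
$$\exp\bigl(-\eta n/2+C|e'|^2+\|\zeta\|^2/2\bigr).$$

The Matérn process has continuous paths. Its support in $C(\mathcal X)$ is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten 2008), which is all of $C(\mathcal X)$. For $0<a\le1$, the event $\sup_{\mathcal X}|f-f_0|\le a$ therefore has prior probability $p_a>0$. On this event, $D\le Ca^2n$.

Choose a constant $C_a$ such that $e''\cdot\mathbf f<-C_a\|\zeta\|$ has prior probability at most $p_a/2$. By (16), the full prior integral of $e^{-U}$ is at least
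$$\tfrac12p_a\exp\bigl(-Ca^2n-C|e'|^2-C_a\|\zeta\|\bigr).$$
Take $a$ with $Ca^2\le\eta/8$. Dividing the two bounds and using (15) proves Part 1.

**Part 2.** For $g\in\mathcal H$, we have $\sum_ie_i''g(x_i)=\langle\zeta,g\rangle$. Compare the objective at $\hat f$ and at $g$, use (16), and complete the square. This gives
$$D(\hat f)\le\|g-\zeta\|^2+3D(g)+C|e'|^2\le2\|g\|^2+3D(g)+O_P(\delta^{-d}).\tag{17}$$
A fixed $g\in\mathcal H$ can approximate $f_0$ uniformly to any accuracy. Hence $D(\hat f)=o_P(n)$, and (14) gives $\sum_iw_i=O_P(n)$.

We next show that
$$v_{\max}\le C\bigl(\delta^d+D(\hat f)/n\bigr)^{2\nu/d}.\tag{18}$$
By (14), all but $CD(\hat f)$ indices satisfy $|\hat f_i-f_0(x_i)|\le1$, and hence $w_i\ge c$. Let $t\in[\delta,1]$ be the smallest dyadic number with $nt^d\ge C_1D(\hat f)$, where $C_1$ is a large constant. If there is none, (18) follows from $v_{\max}\le\kappa^2$. Otherwise, each dyadic cube of side $t/J$ carries total weight at least $cnt^d$.

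Fix $g\in\mathcal H$ and an index $i$. Let $Q$ be the dyadic cube of side $t$ containing $x_i$, and apply (12) to $T_Qg$. By (11), every $x_j$ in the resulting subcube satisfies
$$|g(x_i)|\le2|g(x_j)|+Ct^\nu\|g\|.$$
Square this inequality and average it with weights $w_j$. Since $(nt^d)^{-1}\le t^{2\nu}$, we obtain
$$g(x_i)^2\le Ct^{2\nu}\Bigl(\|g\|^2+\sum_jw_jg(x_j)^2\Bigr).$$
The variational identity
$$v_i=\sup_{g\ne0}\frac{g(x_i)^2}{\|g\|^2+\sum_jw_jg(x_j)^2}\tag{19}$$
now proves (18). In particular, $v_{\max}=o_P(1)$.

**Part 3.** Let $g$ be the truncation of the Sobolev extension of $f_0$ to frequencies at most $1/\delta$. Since $\beta>d/2$,
$$\|g\|_\infty\le C,\qquad\|g-f_0\|_{L^2}^2\le C\delta^d,\qquad\|g\|^2\le C\delta^{d-2s}=C\delta^{-2\nu}.$$
Markov's inequality over the random inputs gives $D(g)=O_P(N)$. For $\nu\ge d/2$, we also have $\delta^{-d}\le\delta^{-2\nu}\le N$. Thus (17) yields $D(\hat f)=O_P(N)$, and (18) yields $v_{\max}=O_P(\delta^{2\nu})$. ∎

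### D.3 Proof of Theorem 6.5

**Choice of cells.** In the Poisson case, $A'''$ is positive. In the Bernoulli case, it vanishes only at zero. By Assumption 6.3, there are a fixed dyadic cube $Q_0$, a sign $\sigma$, and constants $a\in(0,1]$ and $c_0>0$ such that
$$\sigma A'''(t)\ge c_0\quad\text{whenever }x\in Q_0\text{ and }|t-f_0(x)|\le2a .\tag{20}$$
Let $Q_1,\dots,Q_M$ be the cells in $Q_0$, so that $M=|Q_0|\delta^{-d}$. Let $\psi_j$ be the bump rescaled to $Q_j$, and put $b_{ji}=c_1\delta^\nu\psi_j(x_i)$.

By (13), a small constant $c_1\le1$ ensures that $\|c_1\delta^\nu\sum_j\gamma_j\psi_j\|^2\le|\gamma|^2/2$. For $u\in\mathbb R^n$,
$$\sum_j(u^\top b_j)^2=\sup_{|\gamma|=1}\Bigl\langle\sum_iu_i\phi_i,\ c_1\delta^\nu\sum_j\gamma_j\psi_j\Bigr\rangle^2\le\tfrac12u^\top Ku .$$
The Matérn Gram matrix at distinct inputs is positive definite. Hence so is $K'$, and Theorem 5.2 applies.

**Good cells.** Let $m_j$ minimize the function $V_j$ in (7). For a small constant $\eta'\in(0,1]$, call cell $j$ *good* if
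$$|\xi_j-m_j|\le16\qquad\text{and}\qquad\sum_{x_i\in Q_j}D_i(f_i)\le\eta'N .$$
Consider a good cell and $t\in[m_j,m_j+4]$. For $x_i\in Q_j$, the argument $f_i'+tb_{ji}$ differs from $f_i$ by at most $20\delta^\nu$. This is below $a$ for large $n$. At this argument, both $A''$ and $|A'''|$ are therefore at most $eA''(f_i)$. By (14),
$$V_j''(t)\le1+C\delta^{2\nu}N\le\Lambda$$
for a constant $\Lambda$.

Call an index in this cell *exceptional* if $|f_i-f_0(x_i)|>a$. By (14), the sum of $1+A''(f_i)$ over the exceptional indices is at most $C\eta'N$. By (20), every other index contributes a nonnegative amount to $\sigma V_j'''(t)$. At least $cN$ inputs lie where $\psi_j=1$. Therefore
$$\sigma V_j'''(t)\ge c_1^3\delta^{3\nu}\bigl[c_0(cN-C\eta'N)-C\eta'N\bigr]\ge c\delta^\nu,$$
provided that $\eta'$ is small enough. Lemma 5.1 gives $\alpha(p_j)\le1-c\delta^{2\nu}$ for every good cell.

**Number of good cells.** Put $\eta=\eta'|Q_0|/4$. If $D(\mathbf f)\le\eta n$, then at most $M/4$ cells fail the second condition.

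For the first condition, $V_j''\ge1$ and integration by parts give
$$\mathbb E\bigl[(\xi_j-m_j)^2\mid\mathbf f'\bigr]\le\mathbb E\bigl[(\xi_j-m_j)V_j'(\xi_j)\mid\mathbf f'\bigr]=1 .$$
Given $\mathbf f'$, the cells fail this condition independently, each with probability at most $16^{-2}$. The probability of at least $M/4$ failures is at most $2^M16^{-M/2}=2^{-M}$.

Outside these two exceptional events, at least $M/2$ cells are good. Theorem 5.2 and Lemma 6.4(1) show that, with probability tending to one,
$$\sup_G\mathrm{Aff}(\pi,G)^2\le(1-c\delta^{2\nu})^M+2^{-M}+e^{-\eta n/4}\le e^{-c_2\rho_n}+2e^{-c_3M}.$$
Here $M$ grows as a positive power of $n$, while $\rho_n$ is a fixed power of $n$ with $\rho_n=o(M)$. For large $n$, it follows that $2e^{-c_3M}\le e^{-c_2\rho_n/2}-e^{-c_2\rho_n}$. This proves the affinity bound. The divergence bounds follow from (1). ∎

### D.4 Proof of Theorem 6.6

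If $\nu<d/2$, Theorem 6.2 and Lemma 6.4(2) give $\mathcal E=O_P(\rho_n)$. Otherwise $f_0$ is regular, and Lemma 6.4 gives
$$\mathcal E\le v_{\max}^2\sum_iw_i=O_P(n\delta^{4\nu})=O_P(\rho_n).$$
The upper bound follows from (4).

For the lower bound, note that in the Bernoulli case $A''''=A''(1-6A'')$. This is negative exactly when $|t|<\log(2+\sqrt3)$. Choose $a>0$ such that $A''''\le-c$ on $\{|t|\le\sup|f_0|+2a\}$. Let
$$S=\{i:|\hat f_i-f_0(x_i)|>a\}.$$
For $i\notin S$ and $u\sim\mathcal N(0,v_i)$, Taylor's theorem and $|A''''|\le1/4$ give
$$24\,\mathbb E_{q_i}R_i\le-c\,\mathbb E\bigl[u^4\mathbf 1_{|u|\le a}\bigr]+\tfrac14\mathbb E\bigl[u^4\mathbf 1_{|u|>a}\bigr].$$
Since $v_{\max}=o_P(1)$, the right side is negative for all $i\notin S$ with probability tending to one.

By (14), $w(S)\le CD(\hat f)=o_P(n)$. Hence $\sum_{i\in S}w_iv_i^2=o_P(\rho_n)$. This follows from Theorem 6.2 when $\nu<d/2$, and from Lemma 6.4(3) otherwise. By (8), Lemma 4.4 and Theorem 6.5,
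$$\mathcal L-\hat{\mathcal L}=\mathrm{KL}(q\|\pi)-\sum_i\mathbb E_{q_i}R_i\ge c\rho_n-o_P(\rho_n).\qquad∎$$

### D.5 Proof of Theorem 6.7

If $\nu>d/2$, then $\sum_ma_m<\infty$ by Lemma 6.1. Since $v_{\max}=o_P(1)$, (6) and dominated convergence give $\mathcal E=o_P(1)$. Part 1 follows from (4) and (1).

Parts 2 and 3 follow from Theorem 6.5 and $\mathrm{TV}\ge1-\mathrm{Aff}$. In these cases $\rho_n=1$ and $\rho_n\to\infty$, respectively.

For Part 4, discard an index $i$ in either of the following cases:

- $|\hat f_i-f_0(x_i)|>1$;
- the cell of $x_i$ equals or touches a cell $Q$ with $\sum_{x_j\in Q}D_j(\hat f_j)>N$.

There are at most $D(\hat f)/N$ such cells $Q$, and every cell contains at most $CN$ inputs. Together with (14), this shows that at most $CD(\hat f)=o_P(n)$ indices are discarded.

For a remaining index $i$, let $g$ be the bump of width $\delta$ centered at $x_i$. Then $g(x_i)=1$, and (13) gives $\|g\|^2\le C\delta^{-2\nu}$. By (14), $\sum_jw_jg(x_j)^2\le CN$. Thus (19) gives $v_i\ge c\delta^{2\nu}$. Since $w_i\ge c$, also $h_i\ge c\delta^{2\nu}$. By (4),
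$$\frac1n\sum_i\mathrm{TV}(\pi_i,q_i)^2\le o_P(1)+\frac{C\mathcal E}{n\delta^{2\nu}} .$$
Theorem 6.2 and Lemma 6.4(2) give $\mathcal E=O_P(\rho_n+\log n)$. Since $\rho_n\asymp\delta^{2\nu-d}$ and $n\delta^{2\nu}\asymp\delta^{-d}$, the last term tends to zero in probability. ∎
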